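# Robust Equilibria with State Uncertainty: How Long Must the Adversaries Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game with state perturbation adversaries (MG-SPA), a history-dependent agent acts on a window of perturbed states, and its adversary acts on a window of true states. The existing definition gives both windows the same length. We ask how long the adversaries' window $H$ must be, relative to the agents' window $h$, for approximate robust equilibria to exist when players are patient. For episodic games with a common reward and any number of agents, we prove that $H\ge Ch$ suffices, with an error exponentially small in $H$. For one agent and action-independent transitions, we determine the limit of the equilibrium gap as $H/h\to\theta\ge1$, with a mild extra condition at $\theta=1$. The gap vanishes if and only if $(1+\theta)\eta\ge R_*$, where $\eta$ is the entropy of an episode and $R_*$ is the least information rate of an optimal attack. The critical ratio can be arbitrarily large. In one game, Markov policies admit approximate robust equilibria, while equal windows of every length $h\ge2$ leave a gap of at least $1/100$.

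## 1 Introduction

An agent whose observations are under attack can compare them over time and look for inconsistencies. This is one reason to use history in robust multi-agent reinforcement learning (MARL). He et al. (2023, Section 4.3) define a history-dependent robust equilibrium (RE) in which each agent sees its last $h$ perturbed states and each adversary sees the last $h$ true states. In this model an adversary does not see its own earlier perturbations.

To see why this matters, consider a sensor that reports a random code twice. An adversary forging the reports must repeat the code, and the code must be unpredictable. If it samples the two reports independently, they will often disagree. It can instead compute the code from the true states in its window, which lets it reproduce the code at the second step. But the forged codes are then only as random as the true history, and an agent with a long enough window can detect this. A longer window thus gives the adversary more randomness and gives the agent more evidence.

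In this work, we let the two windows differ and ask which pairs $(h,H)$ support approximate robust equilibria. We study patient players, so that conflicts between initial states, the known obstruction to an RE, are negligible.

**Contributions:** First, we prove that every episodic common-reward MG-SPA satisfying Assumption 4.2 has approximate robust equilibria once $H$ exceeds a constant multiple of $h$. Second, for one agent and action-independent transitions, we give an exact formula for the limiting gap, and hence a necessary and sufficient entropy condition on $H/h$. For such transitions we also obtain an explicit sufficient ratio for any number of agents. Finally, we compute the threshold in a two-step game. This shows that the linear requirement is of the right order and that equal windows can fail at every length $h\ge2$.

**Organization:** Sections 2 and 3 cover related work and standard tools. Section 4 states the main results, Section 5 constructs the adversaries' policies, and Section 6 solves the example. Sections 7 and 8 discuss limitations and conclude. Full proofs are in the appendix.

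## 2 Related work

**Robust reinforcement learning with state uncertainty:** A policy that is optimal from every initial state need not exist. Zhang et al. (2020) show this for one agent, Han et al. (2024) for several agents and for robust Nash equilibria, and Kaplowitz et al. (2026) for history-dependent policies. Kaplowitz et al. also compute approximate equilibria for a fixed initial distribution, when one agent and one adversary have perfect recall. Our negative results persist for a fixed initial distribution, and our positive results need only finite windows. We use the policy class of He et al. (2023), but neither their bijection hypothesis nor their existence theorem. Our example is in the spirit of illusory attacks (Franzmeyer et al., 2024).

**Finite windows:** Under filter stability, long windows approximate full histories in partially observable control (Kara & Yüksel, 2022) and in classes of games (Jordan & Kamgarpour, 2026). There the observation kernel is fixed, whereas here an opponent chooses it.

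**Game theory and bounded randomness:** Imperfect recall can destroy equilibria in behavior strategies (Wichardt, 2008). The closest precedents for our formula are Gossner & Vieille (2002) and its extension to leaked randomness by Valizadeh & Gohari (2017). Their player remembers everything but has limited randomness. Our adversary has unlimited randomness but forgets it, so its cost is a mutual information of the kind introduced by Wyner (1975). Ratios of recall lengths also govern concealed correlation in repeated games (Peretz, 2013; Bavly & Peretz, 2019). Those players may secretly draw a strategy before play, which our adversaries cannot do.

**Pseudorandomness:** Our constructions adapt leftover hashing (Impagliazzo et al., 1989) and the reduction from bounded memory to product sets (Babai et al., 1992; Kamp et al., 2011). The added difficulty is that one table is applied to overlapping windows, and its earlier outputs are fed back to the observer.

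## 3 Preliminary

**Finite games.** We use Nash's existence theorem, the minimax theorem, and Kuhn's theorem that a mixed strategy of a player with perfect recall has an equivalent behavior strategy.

**Information.** Logarithms are natural. We write $\mathrm{Ent}(X)$ for entropy, $\mathrm{Ent}(\delta)$ for the entropy of a coin with bias $\delta$, and $I(X;Y)$ for mutual information. For a seed $Z$ with intended law $\zeta$, let $\mathrm{TV}(Z\mid V)$ be the total variation distance between the law of $(V,Z)$ and $\mathrm{law}(V)\otimes\zeta$. It does not increase when $V$ is replaced by a function of $V$. Replacing $Z$ by an independent draw from $\zeta$ changes the expectation of a $[0,1]$-valued function of $(V,Z)$ by at most $\mathrm{TV}(Z\mid V)$.

**Coincidences.** In an i.i.d. sequence whose symbols have probability at most $\lambda$, two words of length $\ell$ at different positions satisfy
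$$\Pr(\text{the words coincide})\le\lambda^\ell. \tag{1}$$
This holds even if they overlap, as one sees by revealing the later word symbol by symbol.

## 4 Methodology

### 4.1 MG-SPA with Two Windows

There are $N$ agents, a finite state set $S$, finite action sets $A^i$, transitions $p(s'\mid s,a)$, and a common reward $r(s,a)\in[0,1]$. At state $s$, adversary $i$ shows agent $i$ a state $y^i$ from a nonempty set $\mathcal B^i(s)\subseteq S$, such as an $\epsilon$-ball. Adversaries receive $-r$.

A policy $\pi^i$ maps agent $i$'s last $h$ perturbed states to a distribution over actions. A policy $\rho^i$ maps the last $H$ true states to a distribution on $\mathcal B^i(s)$. Both windows include the current step, and all randomizations are independent. An initial condition $\omega$ specifies the state and the contents of the windows. The discounted value is $v^{\pi,\rho}(\omega)$.

**Definition 4.1 (Equilibrium gap).**
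$$\mathrm{Gap}(h,H)=\limsup_{\gamma\uparrow1}\ \inf_{\pi,\rho}\ \max_\omega\ (1-\gamma)\Big[\sup_{i,\hat\pi^i}v^{(\hat\pi^i,\pi^{-i}),\rho}(\omega)-\inf_{i,\hat\rho^i}v^{\pi,(\hat\rho^i,\rho^{-i})}(\omega)\Big].$$

The bracket is the largest gain available to an agent plus the largest gain available to an adversary. It vanishes for every $\omega$ exactly when $(\pi,\rho)$ is an RE. Our bounds are uniform in $\omega$, so they also hold for any fixed initial distribution.

**Assumption 4.2.**

(1) The game is episodic. The states form disjoint layers $S_1,\dots,S_n$, and perturbations preserve the layer. Transitions lead from $S_j$ to $S_{j+1}$. After $S_n$, a new episode starts from a fixed distribution $\nu$ on $S_1$.

(2) The start is random: $\lambda:=\max_s\nu(s)<1$.

(3) Either the game is *uncontrolled*, meaning that $p$ does not depend on actions, or within an episode each agent's previous action is a function of its current perturbed state.

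The second option in (3) holds if the state records the last actions and adversary $i$ cannot alter the record of agent $i$'s action. Windows are not cleared between episodes.

### 4.2 Existence of Approximate Robust Equilibria

**Theorem 4.3 (A linear window suffices).** *Under Assumption 4.2, there are constants $C,c>0$, depending on the game, such that*
$$\mathrm{Gap}(h,H)\le Ce^{-cH}\qquad\text{whenever } h\ge n \text{ and } H\ge Ch.$$
*The adversaries' policies can be taken deterministic. The bound still holds if all adversaries may deviate jointly with unlimited memory.*

*Proof.* See Appendix A.1. The adversaries play an equilibrium of the one-episode game, with their shared random choice computed from earlier starting states. Proposition 5.1 hides this choice from each agent, even one that uses its actions to store information in the state. ∎

### 4.3 The Critical Ratio

In an uncontrolled game, the episodes $X=(s_1,\dots,s_n)$ are i.i.d. Put $\eta=\mathrm{Ent}(X)>0$. Until Corollary 4.7, let $N=1$.

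**Definition 4.4 (Attack).** An attack $\tau$ consists of a finite-valued seed $Z$, independent of $X$, and kernels $\tau_j(\cdot\mid Z,s_1,\dots,s_j)$ on $\mathcal B(s_j)$. Given $(X,Z)$, the entries of $Y=(y_1,\dots,y_n)$ are drawn independently from these kernels. Its value and rate are
$$\mathrm{val}(\tau)=\frac1n\sum_{j=1}^n\mathbb E\max_a\mathbb E\big[r(s_j,a)\mid y_1,\dots,y_j\big],\qquad R(\tau)=I(X,Z;Y).$$

The seed is the randomness that the adversary must be able to reproduce. The randomness in the kernels may be forgotten. Define
$$v_*=\min_\tau\mathrm{val}(\tau),\qquad R_*=\min\{R(\tau):\mathrm{val}(\tau)=v_*\}.$$
For $R\ge\eta$, define
$$W(R)=\min\Big\{\sum_q\mu_q\mathrm{val}(\tau^q):\ \sum_q\mu_qR(\tau^q)\le R\Big\},$$
where the minimum is over finite families of attacks with probability weights $\mu_q$.

**Proposition 4.5.** *These minima are attained, and two attacks suffice for $W(R)$. The function $W$ is convex, nonincreasing, and continuous on $(\eta,\infty)$. Moreover, $W(R)=v_*$ if and only if $R\ge R_*$.*

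Let $J(\pi,\rho)$ be the long-run average reward, and put $\underline J=\max_\pi\min_\rho J$ and $\overline J=\min_\rho\max_\pi J$. Call two distinct episodes $x,x'$ of positive probability *confusable* if $\mathcal B(s_j)\cap\mathcal B(s'_j)\neq\emptyset$ for all $j$.

**Theorem 4.6 (Entropy threshold).** *Let the game be uncontrolled with $N=1$, and suppose Assumption 4.2 holds. Let $h\to\infty$ and $H/h\to\theta\in[1,\infty)$. If $\theta=1$, assume that some two episodes are confusable. Then:*

*(1) (Lower value) $\underline J\to v_*$.*

*(2) (Upper value) $\overline J\to W((1+\theta)\eta)$.*

*(3) (Equilibrium gap) $\mathrm{Gap}(h,H)\to W((1+\theta)\eta)-v_*$. This limit is zero if and only if $(1+\theta)\eta\ge R_*$.*

*Proof.* See Appendix A.3. The agent's $h$ observations are produced from about $h+H$ true states, which limits the average rate per episode to $(1+\theta)\eta$. Proposition 5.2 shows that one stationary policy can use this entire budget. ∎

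In particular, when two episodes are confusable, the gap for equal windows tends to zero exactly when $R_*\le2\eta$.

**Corollary 4.7 (Any number of agents).** *Let an uncontrolled game with $N$ agents satisfy Assumption 4.2. If $h\to\infty$, $H/h\to\theta\in(1,\infty)$, and $(1+\theta)\eta>\sum_j\log|S_j|$, then $\mathrm{Gap}(h,H)\to0$.*

## 5 Algorithm

Both constructions use a *hashed-history adversary*, with an integer $K$ such that $n(K+1)\le H$.

1. Before play, fix a table $F$ with values in a finite seed set $\mathcal Z$. The agents may know $F$.
2. At every step of episode $e$, apply $F$ to the preceding $K$ episodes to obtain $Z_e$.
3. Perturb the current state according to the chosen attack with seed $Z_e$.

The seed is constant during an episode and is never stored. The following propositions, proved in Appendix B, show that it can be kept secret.

### 5.1 Hiding the Seed from Bounded Memory

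Let $\xi_e$ be the first state of episode $e$. These states are i.i.d. with law $\nu$ under every policy.

**Proposition 5.1.** *For every law $\zeta$ on $\mathcal Z$ there is an integer $k$ such that, for all large $\ell$ and $K=(2\cdot3^k+1)\ell$, some table $F$ has the following property. Put $Z_e=F(\xi_{e-K},\dots,\xi_{e-1})$. Let $V_e$ take values in a set of size at most $2^{\ell/k^2}$ and satisfy*
$$V_{e+1}=\Phi(V_e,\xi_e,Z_e,\chi_e)\qquad(e\ge e_0)$$
*for an arbitrary function $\Phi$, where $(V_{e_0},(\chi_e)_{e\ge e_0},(\xi_e)_{e<e_0})$ is independent of $(\xi_e)_{e\ge e_0}$. Then*
$$\mathrm{TV}(Z_e\mid V_e)\le\ell\lambda^\ell+2^{-\ell}\qquad(e\ge e_0+K).$$

### 5.2 Hiding the Seed at the Optimal Rate

Now let the game be uncontrolled. To alternate between two attacks, we use a switch $Q_e=g(X_{e-d},\dots,X_{e-1})\in\{1,2\}$, with $g$ and $d$ fixed. Put $\delta=\Pr(Q_e\ne Q_{e+1})$.

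Draw the entries of $F$ independently from $\zeta$, and set $Z_e=F(X_{e-K},\dots,X_{e-1})$. Given $F$ and all episodes, let the $Y_e$ be independent with laws $\Gamma_{Q_e}(\cdot\mid X_e,Z_e)$, for two fixed channels on finite sets. For comparison, take independent $Q,X,Z$ with the laws of $Q_e$, $X_e$ and $\zeta$, and take $Y\sim\Gamma_Q(\cdot\mid X,Z)$. Write
$$I_0=I(X;Y\mid Q),\qquad I_1=I(X,Z;Y\mid Q).$$

**Proposition 5.2.** *Let $m\to\infty$ and $K/m\to\theta\in[1,\infty)$. Suppose*
$$I_0+\mathrm{Ent}(\delta)<\theta\eta,\qquad I_1+\mathrm{Ent}(\delta)<(1+\theta)\eta. \tag{2}$$
*Then $\mathbb E_F\,\mathrm{TV}(Z_{m+1}\mid Q_1,\dots,Q_{m+1},Y_1,\dots,Y_m)\to0$, where the distance is computed for each fixed $F$.*

## 6 Example

**Forgery game:** Let $N=1$ and $n=2$. Layer $j$ has genuine states $g_j(u)$ and display states $d_j(u)$ for $u\in[M]$, and fake states $f_j(w)$ for $w\in[L]$. Form a graph by joining $g_j(u)$ to $d_j(u)$, and every $f_j(w)$ to every $d_j(u)$. The perturbation sets are the radius-one balls of the graph metric truncated at 2.

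With probability $\kappa\in(0,1)$, the episode is $(g_1(u),g_2(u))$ with $u$ uniform. Otherwise it is $(f_1(w),f_2(w))$ with $w$ uniform. Display states never start an episode; for completeness, $d_1(u)$ leads to $d_2(u)$.

At step 2 the agent accepts or rejects. It earns $1-\kappa$ for accepting a genuine state and $\kappa$ for rejecting a fake one. All other rewards are zero.

**Theorem 6.1.** *In the forgery game:*

*(1) (Critical ratio) As $h\to\infty$ and $H/h\to\theta\in[1,\infty)$, the gap tends to zero if and only if*
$$\theta\ge\frac{\log M}{\mathrm{Ent}(\kappa)+\kappa\log M+(1-\kappa)\log L}-1.$$

*(2) (Equal windows) For $\kappa=1/8$, $L=64$ and all sufficiently large $M$,*
$$\mathrm{Gap}(1,1)=0,\qquad \mathrm{Gap}(h,h)\ge1/100\quad\text{for every }h\ge2.$$

*Proof.* See Appendix C. ∎

For $M=2$, $L=1$ and $\kappa=1/16$, the game has ten states and the critical ratio is about $1.50$. With these $M$ and $L$, the ratio tends to infinity as $\kappa\to0$. So the constant in Theorem 4.3 must depend on the game. Adding agents with a single action extends these conclusions to every $N$.

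## 7 Discussion

Theorem 4.6 identifies which side causes the gap. The agent can always guarantee $v_*$. Below the threshold, however, every fixed adversary policy can be exploited for more than $v_*$. The return of a best response to such an adversary therefore overstates what the agent can guarantee, however well the adversary was trained.

The exact formula covers one agent, uncontrolled transitions and $\theta\ge1$. For controlled games and teams we prove that a finite ratio suffices, but we do not identify the best one. We do not treat general-sum rewards or games without resets. The tables $F$ have exponential size, so the constructions prove existence and are not efficient algorithms.

## 8 Conclusion

For patient players, the existence of approximate robust equilibria with finite windows depends on the ratio of the window lengths. A constant ratio suffices in episodic common-reward games. In the uncontrolled single-agent case, the threshold is $(1+\theta)\eta\ge R_*$. Lengthening both windows equally can destroy the approximate equilibria of Markov policies and never restore them.

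# Appendix

## A Theory

We use the identity
$$(1-\gamma)v=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}\,\mathbb E[r_1+\dots+r_T].$$
Suppose an upper or lower bound holds for the expected average reward of every episode after the first $O(h+H)$ steps. By the identity, the same bound holds for $(1-\gamma)v$ up to $O((1-\gamma)(h+H))$. It therefore suffices to bound rewards episode by episode.

### A.1 Proof of Theorem 4.3

**The one-episode game.** A *plan* $z$ assigns to each state sequence $(s_1,\dots,s_j)$ an element of $\prod_i\mathcal B^i(s_j)$. Consider the finite game in which one player chooses a plan, and each agent chooses a map from its observations in the episode to actions. The agents receive the expected average reward $u$, and the plan player receives $-u$. Take a mixed Nash equilibrium.

Each agent's mixed strategy has a payoff-equivalent behavior policy $\sigma^i$. Under the second option in Assumption 4.2(3), this is Kuhn's theorem. In an uncontrolled game, take the marginal action distributions, since the reward at step $j$ involves only the actions at step $j$. Conversely, each behavior policy is equivalent to a mixture of maps. We obtain $\sigma$, a law $\zeta$ on plans, and a number $u_*$ with
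$$u(\sigma,z)\ge u_*\quad\text{for all }z,\qquad u(\hat\sigma^i,\sigma^{-i},\zeta)\le u_*\quad\text{for all }i,\hat\sigma^i. \tag{3}$$

**The policies.** Apply Proposition 5.1 to $\zeta$, with
$$\ell=\Big\lfloor\frac{H/n-1}{2\cdot3^k+1}\Big\rfloor.$$
For a large enough constant $C$, the condition $H\ge Ch$ makes $\ell$ large and gives $|S|^h\le2^{\ell/k^2}$. The agents use $\sigma$ in each episode, which is possible because $h\ge n$. Every adversary computes $Z_e$ and plays its component of that plan.

**Deviations by adversaries.** Given the past and their coins for the current episode, the adversaries follow some plan. By (3), every complete episode has expected average reward at least $u_*$. This argument covers joint deviations with unlimited memory.

**Deviations by an agent.** Let $V_e$ be the deviating agent's window just before episode $e$. Let $\chi_e$ collect the coins used for actions and transitions within that episode. The other agents use only the current episode, so $V_{e+1}$ is a function of $(V_e,\xi_e,Z_e,\chi_e)$. Number the complete episodes from 1. Proposition 5.1 then applies with $e_0=K+1$.

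The variables $\xi_e,\chi_e$ are independent of $(V_e,Z_e)$. Hence the episode's expected average reward is $\mathbb E\,u(\hat\sigma^i_{V_e},\sigma^{-i},Z_e)$, where $\hat\sigma^i_{V_e}$ is the behavior policy induced by the stored window. By (3), for $e>2K$ this is at most $u_*+\ell\lambda^\ell+2^{-\ell}$.

Thus $\mathrm{Gap}(h,H)\le\ell\lambda^\ell+2^{-\ell}$. Since $\ell$ grows linearly in $H$, the theorem follows after enlarging $C$. ∎

### A.2 Proof of Proposition 4.5

A fixed seed value specifies a tuple of kernels, and these tuples form a compact set. Map each tuple to the joint law of $(X,Y)$ together with $\mathrm{Ent}(Y\mid X)$. The convex hull of the image is compact. Its points are exactly the pairs $(\mathrm{law}(X,Y),\mathrm{Ent}(Y\mid X,Z))$ produced by attacks.

Both $\mathrm{val}$ and $R=\mathrm{Ent}(Y)-\mathrm{Ent}(Y\mid X,Z)$ are continuous functions of this pair. So the set of points $(R(\tau),\mathrm{val}(\tau))$ is compact, as is its convex hull in the plane. An attack with a constant seed has rate at most $\eta$, so $W$ is defined on $[\eta,\infty)$.

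Attainment, monotonicity and convexity follow, and convexity gives continuity on $(\eta,\infty)$. A minimizer for $W(R)$ lies on the boundary of the planar hull, so it is a combination of at most two attacks. Finally, a mixture has value $v_*$ only if all its components do, and then its average rate is at least $R_*$. ∎

### A.3 Proof of Theorem 4.6

After $O(h+H)$ steps, the law of an episode and of the windows no longer depends on $\omega$. Therefore $(1-\gamma)v^{\pi,\rho}(\omega)\to J(\pi,\rho)$ uniformly in $\pi,\rho,\omega$. The limit in Definition 4.1 exists, and
$$\mathrm{Gap}(h,H)=\overline J-\underline J.$$
Part (3) thus follows from parts (1) and (2) and Proposition 4.5. Put $m=\lceil h/n\rceil$ and $K=\lfloor H/n\rfloor-1$.

**Lower value.** Every attack induces a law on plans, and every law on plans is an attack. By the minimax theorem, the agent can guarantee $v_*$ in each episode. Hence $\underline J\ge v_*$ for $h\ge n$.

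Conversely, fix $\pi$. Run an optimal attack with a hashed-history adversary, drawing the entries of $F$ independently from the seed law. During episode $m+1$, the agent sees only episodes $1,\dots,m+1$. If their table inputs are distinct, their seeds are i.i.d. given the states. With such independent seeds the agent earns at most $v_*$. By (1),
$$\mathbb E_FJ(\pi,\rho_F)\le v_*+\tbinom{m+1}{2}\lambda^K.$$
Some $F$ achieves this bound against $\pi$. This proves part (1).

**Upper value: lower bound.** Fix any $\rho$, and put $m'=\lfloor h/n\rfloor$ and $K'=\lceil(H-1)/n\rceil$. For $1\le e\le m'$, condition on a value $o$ of $Y_{<e}=(Y_1,\dots,Y_{e-1})$.

Episode $e$ is then an attack $\tau_{e,o}$. Its seed is $(X_{1-K'},\dots,X_{e-1})$ with its conditional law, and this seed is independent of $X_e$. The outputs are conditionally independent because $\rho$ sees only true states.

A window-$h$ policy can read the preceding $e-1$ episodes and respond optimally to $\tau_{e,o}$. By stationarity,
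$$\max_\pi J(\pi,\rho)\ge\frac1{m'}\sum_{e=1}^{m'}\mathbb E_o\,\mathrm{val}(\tau_{e,o}).$$
Write $\mathbf X=(X_{1-K'},\dots,X_{m'})$. The chain rule gives
$$\sum_{e=1}^{m'}\mathbb E_oR(\tau_{e,o})\le\sum_{e=1}^{m'}I(\mathbf X;Y_e\mid Y_{<e})\le\mathrm{Ent}(\mathbf X)=(m'+K')\eta.$$
Consequently, for all $h\ge n$ and all $H$,
$$\overline J\ge W\big((1+K'/m')\eta\big). \tag{4}$$
By continuity, $\liminf\overline J\ge W((1+\theta)\eta)$.

**Upper value: upper bound.** Fix $\varepsilon>0$. By Proposition 4.5, there are attacks $\tau^1,\tau^2$ and weights $\mu_1,\mu_2$ with average rate below $(1+\theta)\eta$ and average value below $W((1+\theta)\eta)+\varepsilon$.

Mix every kernel with a small amount of the uniform law on $\mathcal B(s_j)$. Both strict inequalities survive by continuity. If two episodes are confusable, $Y$ now fails to determine $X$ under either attack, so $I(X;Y)<\eta$. If $\theta>1$, we have $I(X;Y)\le\eta<\theta\eta$. In either case, $I(X;Y)<\theta\eta$ for both attacks.

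Define $Q_e$ by thresholding the number of occurrences of one fixed episode among the last $d$ episodes. This count is binomial, and each of its values has probability $O(d^{-1/2})$. So the threshold can be chosen with
$$\Pr(Q_e=1)=\mu_1+O(d^{-1/2}),\qquad\delta=O(d^{-1/2}).$$
Let $\zeta$ be the product of the two seed laws, and let $\Gamma_q$ be the channel of $\tau^q$. For a large fixed $d$, condition (2) holds and $\mathbb E\,\mathrm{val}(\tau^{Q_e})<W((1+\theta)\eta)+\varepsilon$.

The adversary computes $Q_e$ and $Z_e$ from its window and runs $\tau^{Q_e}$. By Proposition 5.2, some $F$ makes $Z_{m+1}$ within $o(1)$ of a fresh seed, given the switches and the agent's past observations. The episode $X_{m+1}$ is independent of all these variables. Every window-$h$ policy therefore earns at most $\mathbb E\,\mathrm{val}(\tau^{Q_{m+1}})+o(1)$. Letting $\varepsilon\to0$ proves part (2). ∎

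### A.4 Proof of Corollary 4.7

Take $\sigma,\zeta$ from (3), take $m,K$ as in A.3, and use a constant switch. For the channel to each agent,
$$I_0\le\eta<\theta\eta,\qquad I_1\le\sum_j\log|S_j|<(1+\theta)\eta.$$
Apply Proposition 5.2 to each agent and add the $N$ expectations. One table then makes all $N$ distances $o(1)$. As in A.1, adversaries cannot reduce the reward below $u_*$, and no agent can raise it above $u_*+o(1)$. ∎

## B Algorithm

### B.1 Proof of Proposition 5.1

Choose $k$ with $\lambda^{-(k-1)}\ge32|\mathcal Z|^2|S_1|$. Put $\Lambda_0=0$ and $\Lambda_t=2\ell\,3^t$ for $1\le t\le k$. Define the words
$$w_e^t=(\xi_u:\ e-\Lambda_t-\ell<u\le e-\Lambda_t).$$
The table will read only these words: $Z_e=F(w_e^1,\dots,w_e^k)$.

Shift time so that the episode of interest is $0$, and write $U_t=w_0^t$. Let $c$ list the $\ell-1$ symbols preceding each $U_t$. Both $Z^-=(Z_{1-\ell},\dots,Z_{-1})$ and $Z_0$ are functions of $(c,U_1,\dots,U_k)$. Call $(c,U_1)$ *good* if $w_e^1\ne U_1$ for all $1-\ell\le e\le-1$. By (1), it fails to be good with probability at most $\ell\lambda^\ell$.

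**Step 1: choosing the table.** Draw its entries independently from $\zeta$. Fix a good $(c,U_1)$, a product set $\mathcal R\subseteq(S_1^\ell)^{k-1}$, and values $z^-,z$. Consider
$$D=\sum_{U'\in\mathcal R}\Pr(U')\,\mathbf 1[Z^-=z^-]\,\big(\mathbf 1[F(U_1,U')=z]-\zeta(z)\big),$$
where $U'=(U_2,\dots,U_k)$.

By goodness, $Z^-$ uses only entries whose first word differs from $U_1$. Conditional on those entries, the summands are independent and centered. Their ranges have squared lengths summing to at most $\lambda^{(k-1)\ell}$. Hoeffding's inequality gives
$$\Pr\big(|D|>(4|\mathcal Z|)^{-\ell}\big)\le2\exp\big(-2(2|S_1|)^\ell\big).$$
There are at most $|S_1|^{2k\ell}\,2^{k|S_1|^\ell}\,|\mathcal Z|^\ell$ choices of $(c,U_1,\mathcal R,z^-,z)$. For large $\ell$, a union bound yields a table with
$$|D|\le(4|\mathcal Z|)^{-\ell}\quad\text{for all these choices}. \tag{5}$$
Fix this table. It does not depend on $\Phi$.

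**Step 2: the memory meets one word at a time.** Condition on $V_{e_0}$, all $\chi_e$, and all symbols $\xi_u$ outside $U_1,\dots,U_k$. The words $U_t$ keep their independent laws.

For $e\le-\ell$, the pair $(\xi_e,Z_e)$ can depend on $U_t$ only if
$$|e+\Lambda_t-\Lambda_{t'}|<\ell\quad\text{for some }0\le t'<t.$$
Here $t'=0$ accounts for reading $\xi_e$, and $t'\ge1$ accounts for an overlap between $w_e^{t'}$ and $U_t$.

The differences $\Lambda_t-\Lambda_{t'}$ are distinct positive multiples of $2\ell$. So these conditions define at most $k^2$ disjoint time intervals, all before $-\ell$, and each involves only one word.

Record the memory at the end of each interval. This record has at most $2^\ell$ possible values. A given record occurs exactly when each recorded value leads to the next, starting from $V_{e_0}$. Each of these conditions involves a single $U_t$. Hence the tuples $(U_1,\dots,U_k)$ producing a given record form a product set.

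**Step 3: conclusion.** Under our conditioning, $V_0$ is a function of the record and $Z^-$. Condition also on $U_1$. If $(c,U_1)$ is good, sum (5) over all records and all $(z^-,z)$. The conditional distance of $Z_0$ from a fresh seed is at most
$$2^\ell\,|\mathcal Z|^\ell\,(4|\mathcal Z|)^{-\ell}=2^{-\ell}.$$
Averaging over the conditioning and adding the probability that $(c,U_1)$ is not good proves the claim. ∎

### B.2 Proof of Proposition 5.2

Let $\mathcal X$ be the set of episodes of positive probability, with law $P$. For a path $x=(x_{1-K},\dots,x_m)$, write $w_e(x)=(x_{e-K},\dots,x_{e-1})$ for $1\le e\le m+1$.

**Step 1: separating the table entries by time.** Put $b=\lceil\sqrt m\rceil$. Let $\alpha$ consist of the two words of length $b$ in $x$ that end at positions $0$ and $\lfloor m/2\rfloor$. We call them *anchors*. Since $\theta\ge1$, for large $m$ every $w_e(x)$ contains a complete anchor.

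Call $x$ *good* if neither anchor occurs at any other position of $x$. By (1), this has probability $1-o(1)$. For fixed $\alpha$, put
$$T_e(\alpha)=\{w_e(x):x\text{ is good with anchors }\alpha\}.$$
These sets are disjoint for different $e$. Indeed, $w_e(x)=w_{e'}(x')$ with $e\neq e'$ would put an anchor at a second position of $x'$.

Reveal the anchors as well, and write $V=(\alpha,Q_1,\dots,Q_{m+1},Y_1,\dots,Y_m)$. Let $\mathbf w=w_{m+1}(X)$ be the last table input. Define
$$P_F(v,w)=\Pr(X\text{ good},\,V=v,\,\mathbf w=w\mid F),\qquad P_F(v)=\sum_wP_F(v,w).$$
For fixed $v$, the function $P_F(v,\cdot)$ is supported on $T_{m+1}(\alpha)$. It depends only on the entries of $F$ in $T_1(\alpha),\dots,T_m(\alpha)$.

**Step 2: the last input is unlikely to be identified.** Fix $\varepsilon>0$. We show that, with probability taken also over $F$,
$$\Pr\big(X\text{ good},\ P_F(V,\mathbf w)>\varepsilon P_F(V)\big)\le\varepsilon+o(1). \tag{6}$$

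Let $\Gamma_q(y\mid x)$ be the channel averaged over $z\sim\zeta$, and let $\Gamma_q(y)$ be its further average over $x\sim P$. For $v=(\alpha,q,y)$, define the probability distribution
$$\beta(v)=|\mathcal X|^{-2b}\,\beta_0(q)\prod_{e=1}^m\Gamma_{q_e}(y_e).$$
Here $\beta_0$ is the law of a two-state chain with uniform start and switching probability $\delta$. For every $F$,
$$\Pr\big(X\text{ good},\ P_F(V)\le\varepsilon\beta(V)\mid F\big)\le\sum_v\varepsilon\beta(v)=\varepsilon. \tag{7}$$

Now condition on a good path $x$, its seeds $z_1,\dots,z_m$, and its outputs $y$. All other table entries remain independent with law $\zeta$. The quantity $P_F(V,\mathbf w)$ is a sum over good paths $x'$ that have the same anchors, switches and last $K$ episodes as $x$.

Group these paths by the length $K+\ell$ of their longest common suffix with $x$, where $0\le\ell\le m$. Put $e_1=\max(m-K,0)=o(m)$. For $e>e_1$ we have $x'_e=x_e$, and there are two cases.

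- If $e>m-\ell$, then $w_e(x')=w_e(x)$, so the seed is $z_e$.
- If $e\le m-\ell$, then $w_e(x')$ contains position $m-K-\ell$, where the paths differ. By Step 1, these inputs are distinct from one another and from all inputs of $x$. Their seeds are therefore fresh.

Bound the likelihood factors with $e\le e_1$ by one. We get $\mathbb E[P_F(V,\mathbf w)\mid x,z,y]\le\sum_{\ell=0}^mE_\ell$, where
$$E_\ell=\prod_{e=m+1-K-\ell}^{m}P(x_e)\ \prod_{e_1<e\le m-\ell}\Gamma_{q_e}(y_e\mid x_e)\ \prod_{\max(e_1,m-\ell)<e\le m}\Gamma_{q_e}(y_e\mid x_e,z_e).$$

On good paths, $(x,q,z,y)$ has the same law as in the process with i.i.d. seeds. That process is stationary and finitely dependent, and its logarithmic factors are bounded on its support. By the strong law of large numbers, with probability $1-o(1)$ all the partial sums involved are within $o(m)$ of their means. Thus, uniformly in $\ell$,
$$\log\frac{E_\ell}{\beta(V)}=-(K+\ell)\eta+(m-\ell)I_0+\ell I_1+m\,\mathrm{Ent}(\delta)+o(m).$$
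The main term is affine in $\ell$. By (2), there is $c'>0$ such that it is at most $-c'm$ at both $\ell=0$ and $\ell=m$, and hence for all $\ell$.

Markov's inequality now gives $P_F(V,\mathbf w)\le\varepsilon^2\beta(V)$ with probability $1-o(1)$. Together with (7), this proves (6).

**Step 3: hashing the last input.** Fix $v$ and condition on the entries outside $T_{m+1}(\alpha)$. Call $w$ *light* if $P_F(v,w)\le\varepsilon P_F(v)$. The entries at the possible last inputs are still independent. By the variance bound, for each $z$,
$$\mathbb E\Big|\sum_{w\text{ light}}P_F(v,w)\big(\mathbf 1[F(w)=z]-\zeta(z)\big)\Big|\le\sqrt{\varepsilon\,\zeta(z)}\;P_F(v).$$
Sum over $z$ and $v$. The remaining inputs and the paths that are not good have expected total mass at most $\varepsilon+o(1)$, by (6) and Step 1. Hence
$$\mathbb E_F\,\mathrm{TV}(Z_{m+1}\mid V)\le\tfrac12\sqrt{\varepsilon|\mathcal Z|}+\varepsilon+o(1).$$
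Since $\varepsilon$ was arbitrary, the proposition follows. ∎

## C Example

### C.1 Proof of Theorem 6.1(1)

For an attack, let $G$ and $D$ be the laws of $Y$ in genuine and fake episodes. Let $t$ be their total variation distance. Then
$$\mathrm{val}(\tau)=\frac{\kappa(1-\kappa)}2\sum_y\max\{G(y),D(y)\}=\frac{\kappa(1-\kappa)}2(1+t).$$
The measure $\min(G,D)$ has mass $1-t$. It is supported on the pairs $(d_1(u),d_2(u))$ and gives each of them mass at most $1/M$. It is dominated by the law of $Y$.

Since $y_1$ and $y_2$ are independent given $(X,Z)$, data processing gives
$$R(\tau)\ge I(y_1;y_2). \tag{8}$$

One attack with $t=0$ displays the true code in genuine episodes and a uniform seed in fake episodes. So $v_*=\kappa(1-\kappa)/2$. Whenever $t=0$, the output $Y$ is uniform on the $M$ matching pairs. By (8) and $R(\tau)\le\mathrm{Ent}(Y)$, every optimal attack has rate $\log M$.

Thus $R_*=\log M$, while
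$$\eta=\mathrm{Ent}(\kappa)+\kappa\log M+(1-\kappa)\log L.$$
Genuine and fake episodes are confusable, so Theorem 4.6 applies. ∎

### C.2 Proof of Theorem 6.1(2)

For $h=H=1$, the function $J$ is bilinear in $(\pi,\rho)$. The minimax theorem gives $\mathrm{Gap}(1,1)=0$. Now let $h=H\ge2$.

**Upper value.** In (4) we have $K'=m'=\lfloor h/2\rfloor$, so $\overline J\ge W(2\eta)$.

For any attack, let $\mathcal U=\{u:\Pr(y_1=d_1(u))\le4/M\}$. Fewer than $M/4$ codes lie outside $\mathcal U$. Consider the event that $Y=(d_1(u),d_2(u))$ for some $u\in\mathcal U$. By C.1, it has probability at least $3/4-t$. Under the product of the marginals of $y_1$ and $y_2$, it has probability at most $4/M$.

For $M>4$, data processing for relative entropy and (8) give
$$R(\tau)\ge(3/4-t)\log(M/4)-\log2.$$
This inequality is affine in $(R,t)$, so it passes to mixtures. Therefore
$$W(2\eta)-v_*\ge v_*\Big(\frac34-\frac{2\eta+\log2}{\log(M/4)}\Big).$$
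For $\kappa=1/8$ and $L=64$, we have $v_*=7/128$, and the right side tends to $7/256$ as $M\to\infty$.

**Lower value.** Put $k=\lfloor h/2\rfloor$. The first state of an episode determines the whole episode. So at both steps, the adversary can apply a random table to the last $k$ episodes, including the current one. It uses the result as the seed of the optimal attack in C.1.

At step 2, the agent sees parts of at most $k+1$ episodes. For $M\ge10$ we have $\lambda=7/512$. By (1), two of the corresponding table inputs coincide with probability at most
$$\tbinom{k+1}2\lambda^k\le\lambda.$$
The argument for the lower value in A.3 gives $\underline J\le v_*+7/512$.

Combining the two bounds, $\mathrm{Gap}(h,h)\ge7/512-o(1)$ as $M\to\infty$, uniformly in $h\ge2$. Since $7/512>1/100$, the proof is complete. ∎
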